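# How Much Source Data Does Mixing Need? Sharp Thresholds for Few-shot Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

MixPro adapts a linear probe to a shifted distribution by averaging each of $n$ source embeddings with one of $m\ll n$ target embeddings. Its theory uses the MSE loss and an effectively unlimited source, whereas probes are usually trained with cross-entropy. We ask how large the source has to be, and find an exponential gap between the two losses. For Gaussian embeddings in dimension $d$ with $m\ll d\ll n$, we determine which directions the probe can learn, simultaneously for all mixing weights, weight decays and convex non-increasing losses. For each mixing weight they lie on one curve, which starts at the classifier built from class means. MSE reaches the end of this curve as soon as $n\gg d$. No non-increasing loss passes an explicit point governed by $\sqrt{2\log(n/d)}$, and cross-entropy attains that point. This gives exact test errors and two sharp thresholds on $n$: one for Bayes optimality under a domain shift, and one for mixing to help at all when a dominant spurious correlation is reversed. The second threshold is $n=d\,e^{\Theta(d/m)}$.

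## 1. Introduction

A model deployed in a new environment often has to be adapted from a handful of labeled examples. Retraining the last layer on those examples, known as DFR (Kirichenko et al., 2023), is cheap but sensitive to their noise. Xue et al. (2024) proposed MixPro, which trains the last layer on convex combinations of source and target embeddings from the same class. This turns $m$ target examples into a training set of size $n$.

How much of this larger set does the probe use? Both theorems of Xue et al. concern the MSE loss, with $n\to\infty$ or $n/d\to\infty$. The method itself allows any loss. They also observe that replacing the entire source by its class means, a variant called MixPro-CM, costs little accuracy.

In this work, we show that $n/d\to\infty$ is enough for MSE and far from enough for cross-entropy. Under any convex non-increasing loss, the source covariance affects the probe only up to a limit set by $\log(n/d)$. We find this limit with its exact constant (Theorem 4.1). In particular, for a fixed positive mixing weight and $\log(n/d)=o(d/m)$, MixPro and MixPro-CM learn asymptotically the same direction.

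We then compute the test error in two scenarios. Under a domain shift, MixPro with MSE is optimal among all learning algorithms whenever $n\gg d$. With cross-entropy it is optimal exactly above an explicit exponential threshold (Theorem 5.3). Under a subpopulation shift that reverses a dominant spurious feature, no non-increasing loss gains anything over DFR until $\log(n/d)$ exceeds an explicit multiple of $d/m$ (Theorem 5.4). In one example, the best such probe has limiting error 31%, while MSE on the same source and target data has 0.6%.

## 2. Related Work

**Combining source and target statistics.** Zhang et al. (2026) derive limiting errors and optimal weights for combinations of source and target discriminant directions. Li et al. (2026) study the blending of few-shot class means with a fixed prototype. These estimators have closed forms, so the choice of training loss does not arise. Our curve is a regularized discriminant path in the sense of Friedman (1989). Our use of random class means follows Dobriban and Wager (2018).

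**The choice of loss.** Efron (1975) showed that logistic regression loses efficiency as Gaussian classes move apart. For independent examples, bounded means and $n\asymp d$, Mai and Liao (2019) show that smooth convex losses give noisy regularized discriminant directions, and that MSE is optimal. In that model the losses agree as $n/d\to\infty$.

The closest result is the *curse of separability* of Oh and Yun (2023). For one distribution in fixed dimension, with squared separation of order $K$, they show that $e^{\Omega(K)}$ examples are necessary for the hard-margin classifier to approach the Bayes direction, and that $e^{O(K^2)}$ suffice for logistic regression. The mechanism behind our lower bound is the same as theirs. In growing dimension, we obtain the exact exponent and the learned direction below the threshold, for all convex non-increasing losses and all weight decays. We also cover mixed data, where the target noise itself creates separation. The loss then changes the test error by a constant, whereas without a shift both directions have vanishing error.

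**Convex hulls of augmented data.** Gaussian polytopes contain a ball with radius of order $\sqrt{\log(n/d)}$ (Gluskin, 1989). Rajput et al. (2019) use estimates of this type to show that random augmentation can need exponentially many points to guarantee a margin. Takeda et al. (2013) view support vector machines and discriminant analysis as nearest-point problems for convex hulls and ellipsoids. We compare hull and ellipsoid at every quantile of the margins, with sharp constants, and use majorization to treat all losses at once.

## 3. Problem Formulation

Labels are $y\in\{\pm1\}$. A source embedding with label $y$ has law $\mathcal N(y\mu,\Sigma)$, and a target embedding has law $\mathcal N(y\theta,\Sigma')$. We observe $n$ source examples with independent uniform labels, and $m/2$ target examples per class. Multiplying each embedding by its label gives independent vectors

$$x_i=\mu+\Sigma^{1/2}g_i,\quad g_i\sim\mathcal N(0,I_d),\qquad z_j\sim\mathcal N(\theta,\Sigma').$$

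MixPro matches source example $i$ with a uniformly chosen target example $j_i$ of the same class. The $j_i$ are therefore i.i.d. uniform on $[m]$ and independent of the vectors above. For a mixing weight $s\in[0,1]$, it computes

$$u_i=(1-s)x_i+sz_{j_i},\qquad \hat w=\arg\min_w\ \frac1n\sum_{i=1}^n\ell(w^\top u_i)+\lambda\|w\|^2 .$$

MixPro-CM instead trains on $m$ points, mixing each $z_j$ with the empirical source mean of its class. DFR is the case $s=1$.

The MSE loss is $\ell(a)=(1-a)^2$. We call $\ell:\mathbb R\to\mathbb R$ **monotone** if it is convex, non-increasing, and has a negative derivative at $0$. Cross-entropy, hinge, squared hinge and exponential losses are monotone. For monotone losses we take $\lambda>0$.

Write $\|w\|_\Sigma=(w^\top\Sigma w)^{1/2}$. The target test error is $\mathrm{Err}(w)=\Phi(-w^\top\theta/\|w\|_{\Sigma'})$, where $\Phi$ is the standard normal distribution function. It depends only on the *direction* $w/\|w\|$. Let $\bar z$ be the mean of the $z_j$, and let $D=\sqrt{d/m}$, the order of the noise in $\bar z$.

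**Assumption 3.1.** (1) $n/d\to\infty$ and $d/m\to\infty$, where $m$ may stay fixed. (2) The eigenvalues of $\Sigma$ and $\Sigma'$ lie in $[1/\kappa,\kappa]$ for a constant $\kappa$. (3) $\|\mu\|\to\infty$, at any rate, and $\|\theta\|=O(D)$.

The ratios in (1) are those assumed by Xue et al. in their analysis of subpopulation shift.

## 4. What the Probe Learns from Mixed Embeddings

**Key idea.** The mixed points are centered near $v=(1-s)\mu+s\bar z$. The noise in $\bar z$ is shared by all of them, so the probe sees it as class separation. A monotone loss has reason to reduce the variance of the margins only insofar as this raises the small ones. A probe with $d$ parameters can repair about $d$ extreme points at little cost. The remaining source examples reach only $\sqrt{2\log(n/d)}$ standard deviations below the mean, which may be much less than the separation. MSE penalizes deviations on both sides and has no such limit.

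**Formal description.** For a given $s$, define the separation and the reach by

$$V=\|\Sigma^{-1/2}v\|,\qquad R=(1-s)\sqrt{2\log(n/d)} .$$

For $t\in[0,1]$, put

$$A_t=(1-t)I+t\Sigma,\qquad w_t=\frac{A_t^{-1}v}{\|A_t^{-1}v\|},\qquad \rho(t)=t\,\|A_t^{-1}v\|_\Sigma .$$

The curve $w_t$ runs from the direction of $v$ to the direction of $\Sigma^{-1}v$. Diagonalizing $\Sigma$ shows that $\rho$ increases strictly and continuously from $0$ to $V$. Define the **stopping point** $t^*$ by

$$\rho(t^*)=\min\{R,V\}.$$

**Theorem 4.1.** *Under Assumption 3.1, fix $\delta>0$. With probability tending to one, the following hold simultaneously for all $s\in[0,1]$.*

1. *For MSE and every $\lambda\ge0$ with $(1-s)^2+\lambda>0$, the direction of $\hat w$ is within $\delta$ of $w_t$, where $t=\frac{(1-s)^2}{(1-s)^2+\lambda}$.*
2. *For every monotone loss and every $\lambda>0$, it is within $\delta$ of $w_t$ for some $t\le t^*$.*
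3. *For cross-entropy and every $t\le t^*$, it is within $\delta$ of $w_t$ for some $\lambda>0$. For all sufficiently small $\lambda$, it is within $\delta$ of $w_{t^*}$.*
4. *For every monotone loss and every $\lambda>0$, the direction learned by MixPro-CM is within $\delta$ of $w_0$.*

The proof is in Appendix A.2. Since one event covers all choices, $s$, $\lambda$ and the loss may depend on the data.

**MixPro vs class means.** We have $t^*=O(R/V)$, and $V$ is at least of order $sD$ by Lemma A.1. Hence, for fixed $s>0$ and $\log(n/d)=o(d/m)$, MixPro and MixPro-CM have the same limiting direction under every monotone loss. This is consistent with the small gap between them reported by Xue et al.

**The case $s=0$.** Suppose the angle between $\mu$ and $\Sigma^{-1}\mu$ is bounded away from zero. Then cross-entropy recovers the Bayes direction of the source when $2\log(n/d)\ge\mu^\top\Sigma^{-1}\mu$. No monotone loss does so when $2\log(n/d)\le(1-c)\,\mu^\top\Sigma^{-1}\mu$ for a fixed $c>0$. This is the exact exponent of the curse of separability in growing dimension.

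## 5. Theoretical Analysis of the Test Error

To turn directions into test errors, we draw the class means at random.

**Assumption 5.1.** Parts (1) and (2) of Assumption 3.1 hold, and $\Sigma'=\Sigma$. The eigenvalue distribution of $\Sigma$ converges to a law $H$ that is not a point mass. The pair $(\mu,\theta)$ is centered Gaussian, with

$$\mathrm{Cov}(\mu)=a_S\Sigma/d,\qquad \mathrm{Cov}(\theta)=a_T\Sigma/d,\qquad \mathrm{Cov}(\mu,\theta)=a_{ST}\Sigma/d,$$

where $a_S\to\infty$ and $a_T=O(D)$.

The scale $a_T\asymp D$ is the one at which $m$ target examples give an error strictly between $0$ and $1/2$.

For $\sigma\sim H$, let $b_t=\sigma/(1-t+t\sigma)$. The function $\chi(t)=t^2\,\mathbb E b_t^2$ increases strictly from $0$ to $1$. Define the **efficiency** by

$$\mathrm{eff}(\chi(t))=\frac{\mathbb E b_t}{\sqrt{\mathbb E b_t^2}},\qquad \mathrm{eff}(\chi)=1\ \text{ for }\chi\ge1 .$$

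It is continuous, and it increases strictly on $[0,1]$ from $\mathrm{eff}(0)=\mathbb E\sigma/\sqrt{\mathbb E\sigma^2}$ to $1$ (Appendix A.3). Finally, set

$$\bar V_s^2=(1-s)^2a_S+2s(1-s)a_{ST}+s^2(a_T+D^2),$$

$$\gamma_s=\frac{(1-s)a_{ST}+sa_T}{\bar V_s},\qquad \chi_s=\frac{2(1-s)^2\log(n/d)}{\bar V_s^2}.$$

A **grid** is a deterministic list of $\exp(o(\sqrt{dm}))$ configurations $(s,\ell,\lambda)$.

**Theorem 5.2.** *Under Assumption 5.1, uniformly over any grid,*

$$\mathrm{Err}(\hat w)=\Phi\big(-\gamma_s\,\mathrm{eff}(\chi)\big)+o_P(1).$$

*For MSE, $\chi=\chi(t)$ with $t$ as in Theorem 4.1(1). For a monotone loss, $\chi$ is some number in $[0,\chi_s]$. For MixPro-CM with a monotone loss, $\chi=0$. For any deterministic sequence $s$, cross-entropy attains $\chi=\chi_s$ along some deterministic sequence $\lambda$.*

We say that a method has **tuned error** $\epsilon^*$ if two conditions hold. On every grid, its smallest test error is at least $\epsilon^*-o_P(1)$. Along some deterministic sequence of configurations, its test error tends to $\epsilon^*$ in probability. The lower bounds below therefore allow an unlimited target validation set.

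### 5.1 A case study of domain generalization: when is mixing optimal?

Take $a_S=\Delta^2$, $a_{ST}=\zeta\Delta$ and $a_T=\beta D$, where $\Delta\to\infty$ and $\zeta,\beta>0$ are constants. The source classes are well separated, but the optimal source classifier has limiting target error $\Phi(-\zeta)$. The classifier $\Sigma^{-1}\bar z$ has limiting error $\Phi(-\beta)$.

**Theorem 5.3.** *In this model:*

1. *Every learning algorithm, even one given $\mu$, $\Sigma$ and the prior, has expected error at least $\Phi(-\sqrt{\beta^2+\zeta^2})-o(1)$. This value is the tuned error of MixPro with MSE.*
2. *If $2\log(n/d)/\Delta^2\to\nu\in[0,\infty)$, the tuned error of MixPro over all monotone losses is attained by cross-entropy and equals*
$$\Phi\Big(-\max_{0\le\varphi\le\pi/2}\,(\beta\cos\varphi+\zeta\sin\varphi)\,\mathrm{eff}(\nu\sin^2\varphi)\Big).$$
*It is optimal if and only if $\nu\ge1+\beta^2/\zeta^2$.*

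To first order in the exponent, cross-entropy thus needs

$$n=d\,\exp\!\Big(\frac{\Delta^2}{2}\Big(1+\frac{\beta^2}{\zeta^2}\Big)\Big).$$

The exponent $\Delta^2/2$ is already needed to learn the source direction. Adaptation multiplies it by $1+\beta^2/\zeta^2$. More informative target examples raise the threshold, because they deserve a larger weight and their noise then separates the mixed classes further.

### 5.2 A case study of subpopulation shift: when does mixing help at all?

Now let the target consist of the minority groups, so that the spurious feature changes sign:

$$\mu=\mu_{\rm core}+\mu_{\rm spu},\qquad\theta=\mu_{\rm core}-\mu_{\rm spu}.$$

The two parts are independent centered Gaussians with covariances $\alpha D\Sigma/d$ and $\beta D\Sigma/d$, for constants $0<\alpha<\beta$. The spurious feature is the stronger one, so the source classifier is worse than chance on the target. Put

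$$q_0=\frac{\alpha+\beta}{\beta-\alpha},\qquad \nu_0=\frac1{q_0^2}\,\inf_{0<\chi\le1}\frac{\chi}{\big(1-\mathrm{eff}(0)/\mathrm{eff}(\chi)\big)^2}.$$

**Theorem 5.4.** *In this model, $0<\nu_0<\infty$, and:*

1. *DFR has tuned error $\Phi(-(\alpha+\beta)\,\mathrm{eff}(0))$. MixPro with MSE has the smaller tuned error $\Phi(-(\alpha+\beta))$.*
2. *If $2m\log(n/d)/d\to\nu\in[0,\infty)$, the tuned error of MixPro over all monotone losses is attained by cross-entropy and equals*
$$\Phi\Big(-(\alpha+\beta)\max_{0\le q\le q_0}\,(1-q/q_0)\,\mathrm{eff}(\nu q^2)\Big).$$
*It is smaller than that of DFR if and only if $\nu>\nu_0$. It is larger than that of MSE for every finite $\nu$.*

For example, let 1% of the eigenvalues equal $100$ and the rest equal $1$, and let $\alpha+\beta=2.5$. Then $\mathrm{eff}(0)=1.99/\sqrt{100.99}\approx0.198$. MSE has tuned error about 0.6% whenever $n/d\to\infty$. Monotone losses have tuned error about 31% for all $\nu\le\nu_0$. Other spectra and signal strengths bring these two numbers arbitrarily close to 0% and 50%.

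## 6. Conclusion

Mixing gives the probe access to the source covariance, and the loss decides how much of it is used. MSE can use all of it once $n\gg d$. Monotone losses are limited by $\log(n/d)$, and cross-entropy reaches their common limit. Our results are asymptotic. They concern exact minimizers without an intercept, for two Gaussian classes with bounded condition number. We have run no experiments, so the size of the gap on real embeddings remains to be measured.

## Appendix A. Proofs

**Notations.** Positive constants $c,C$ depend only on the constants in the assumptions, and $C_\varepsilon$ also on $\varepsilon$. "W.h.p." means with probability tending to one.

**Tools.** We use standard Gaussian concentration, and the fact that the expected maximum of $L$ independent standard normals is at least $\sqrt{2\log L}-C$. We also use three published results.

**(T1) Gordon's inequality** (in the form of Thrampoulidis et al., 2015). Let $S_1,S_2$ be compact and $\psi$ continuous, and let $G,\xi,\eta$ have independent standard normal entries. Then

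$$\Pr\Big[\min_{p\in S_1}\max_{y\in S_2}\,p^\top Gy+\psi(p,y)<0\Big]\le2\Pr\Big[\min_{p\in S_1}\max_{y\in S_2}\,\|p\|\xi^\top y+\|y\|\eta^\top p+\psi(p,y)\le0\Big].$$

**(T2) The Tomić–Weyl inequality** (Marshall et al., 2011, Chapter 4). Let $a,b\in\mathbb R^n$. Suppose that, for each $k$, the sum of the $k$ smallest entries of $a$ is at least that of $b$. Then $\sum_i\ell(a_i)\le\sum_i\ell(b_i)$ for every convex non-increasing $\ell$.

**(T3)** (Rosset et al., 2003). On strictly separable data, the direction of the $\ell_2$-regularized cross-entropy minimizer converges to the maximum-margin direction as $\lambda\to0$.

### A.1 Three lemmas

Let $n_j=|\{i:j_i=j\}|$ and $J=\{j:n_j\ge n/(2m)\}$. Let $\bar z_J$ be the mean of the $z_j$ with $j\in J$, and $\bar u$ the mean of the $u_i$. Let $P$ be the orthogonal projection onto $\mathcal T=\mathrm{span}\{z_j-\bar z\}$. For $w\perp\mathcal T$,

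$$w^\top u_i=w^\top v+(1-s)\,w^\top\Sigma^{1/2}g_i. \tag{1}$$

**Lemma A.1.** *Fix $\varepsilon\in(0,1/2)$. W.h.p., $|J|\ge m/2$ and, for all $s$ and $t$:*

- *(a) $V\ge c\,((1-s)\|\mu\|+sD)$. In particular, $1-s=o(V)$ uniformly in $s$.*
- *(b) $\|\bar u-v\|+s\|\bar z_J-\bar z\|\le\varepsilon V$.*
- *(c) $\|Pw_t\|\le\varepsilon$.*

*Moreover, the set of all $w_t$, over all $s$ and $t$, contains an $\varepsilon/2$-net $\mathcal W$ of size at most $C/\varepsilon^2$ that is determined by $\bar z$.*

*Proof.* We have $\mathbb E\sum_j(n_j/n-1/m)^2\le1/n$, and each $j\notin J$ contributes at least $1/(4m^2)$ to the sum. Hence $\mathbb E(m-|J|)\le4m^2/n=o(m)$, so $|J|/m\to1$ in probability.

(a) W.h.p. $\|\bar z\|\le CD$, and the component of $\bar z$ orthogonal to $\mu$ and $\theta$ has norm at least $cD$. Thus $\|v\|\ge csD$ and $(1-s)\|\mu\|\le\|v\|+CsD$. Since $V\asymp\|v\|$, (a) follows.

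(b) The vectors $\frac1n\sum_i x_i-\mu$ and $\sum_j(n_j/n)z_j-\bar z$ have mean square norm at most $\kappa d/n\to0$. Given the matching, $\bar z_J-\bar z$ has mean square norm at most $\kappa d(1/|J|-1/m)=o_P(D^2)$. Now apply (a).

The vector $w_t$ is a $C$-Lipschitz function of $(v/\|v\|,t)$, and $v/\|v\|$ lies on the unit circle of $\mathrm{span}(\mu,\bar z)$. This gives the net.

(c) The space $\mathcal T$ is independent of $\bar z$. It equals $\Sigma'^{1/2}\mathcal T_0$ for a uniformly random subspace $\mathcal T_0$ of dimension $m-1$. For a fixed unit $w$, we have $\|Pw\|\le\sqrt\kappa\,\|P_{\mathcal T_0}\Sigma'^{1/2}w\|$, so $\mathbb E\|Pw\|^2\le\kappa^2m/d\to0$. A union bound over $\mathcal W$ proves (c). ∎

Let $M_k(w)$ be the average of the $k$ smallest margins $w^\top u_i$. It is non-decreasing in $k$, and continuous and positively homogeneous in $w$. Put

$$r_k=\sqrt{2\log\frac{n}{\max(k,d)}},\qquad R_k=(1-s)r_k\in[0,R],$$

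$$f_w(\rho)=w^\top v-\rho\|w\|_\Sigma,\qquad F_w(\rho)=\frac{f_w(\rho)}{V+\rho}.$$

Note that $R_1=R$, and that $|F_w(\rho)-F_{w'}(\rho)|\le C\|w-w'\|$ for all $\rho\ge0$.

**Lemma A.2.** *Fix $\varepsilon>0$. W.h.p., for all $s$:*

- *(a) For every unit $w$ and all $k$, $\;M_k(w)/(V+R_k)\le F_w(R_k)+\varepsilon$.*
- *(b) For every $t$ there is a unit $\tilde w_t$ such that, for all $k$, $\;M_k(\tilde w_t)/(V+R_k)\ge F_{w_t}(R_k)-\varepsilon$.*

*Proof.* It suffices to obtain errors $C\varepsilon$ for small $\varepsilon$. Condition on the target data and the matching, and use the conclusions of Lemma A.1.

*Step 1: averages over large sets.* For $|I|=k\ge d$, concentration of the Gaussian norm gives

$$\Pr\Big[\big\|\tfrac1k\textstyle\sum_{i\in I}g_i\big\|>r_k+3\Big]\le e^{-k(r_k+2)^2/2}\le(k/n)^ke^{-2k}.$$

There are at most $(en/k)^k$ such sets, and $\sum_{k\ge d}e^{-k}\to0$. As $r_k$ is non-increasing, w.h.p.

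$$\Big\|\frac1{|I|}\sum_{i\in I}g_i\Big\|\le r_k+3\quad\text{whenever }|I|\ge k\ge d. \tag{2}$$

*Step 2: proof of (a).* If $k>n/8$, then $R_k=o(V)$ and $M_k(w)\le w^\top\bar u$, so Lemma A.1(b) applies. If $k<d$, then $M_k\le M_d$ and $R_k=R_d$. It remains to treat $d\le k\le n/8$.

Put $h=\lceil k/|J|\rceil$, $K=h|J|\in[k,2k]$ and $L=\lfloor n/(8k)\rfloor\ge n/(16k)$. Since $hL\le n/(4|J|)\le n/(2m)$, we can choose $h$ disjoint blocks of $L$ indices inside $\{i:j_i=j\}$ for each $j\in J$. For a unit vector $a$, define

$$\Psi(a)=\frac1K\sum_{\text{blocks }B}\ \max_{i\in B}\,(-a^\top g_i).$$

For fixed $a$, this is a $K^{-1/2}$-Lipschitz function of independent standard normals, with mean at least $r_k-C$. Hence $\Pr[\Psi(a)<r_k-C-b]\le e^{-kb^2/2}$.

Take $b^2/2=1+\log(3/\varepsilon)$. A union bound over an $\varepsilon$-net of the sphere with at most $(3/\varepsilon)^d$ points has failure probability at most $e^{-k}$, which we can sum over $k\ge d$. By (2), $\Psi$ is a maximum of linear forms of norm at most $r_k+3$, so it is $(r_k+3)$-Lipschitz in $a$. Thus w.h.p. $\Psi(a)\ge(1-\varepsilon)r_k-C_\varepsilon$ for all unit $a$ and all such $k$.

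Take $a=\Sigma^{1/2}w/\|w\|_\Sigma$ and select the maximizing index in each block. These $K$ points use each $z_j$ with $j\in J$ exactly $h$ times. Therefore

$$M_k(w)\le M_K(w)\le w^\top\big((1-s)\mu+s\bar z_J\big)-(1-s)\|w\|_\Sigma\big((1-\varepsilon)r_k-C_\varepsilon\big).$$

Parts (a) and (b) of Lemma A.1 give the claim.

*Step 3: repairing the extreme points.* Fix $w\in\mathcal W$. Let $a$ be the direction of $\Sigma^{1/2}(I-P)w$, and let $U=(\Sigma^{1/2}\mathcal T^\perp)\cap a^\perp$, which has dimension $d-m$. We claim that w.h.p. some $y\in U$ with $\|y\|\le\varepsilon$ satisfies

$$(a+y)^\top g_i\ge-\sqrt{1+\varepsilon^2}\;r_d\quad\text{for all }i. \tag{3}$$

Define $b\in\mathbb R^n$ by $b_i=a^\top g_i+\sqrt{1+\varepsilon^2}\,r_d$. Let the rows of $G$ be the projections of the $g_i$ on $U$, in orthonormal coordinates. Then $G$ is standard Gaussian and independent of $b$.

By the minimax theorem, the claim holds if $\max_{\|y\|\le\varepsilon}p^\top(Gy+b)\ge0$ for every probability vector $p$. By homogeneity, we may instead take $p\ge0$ with $\|p\|=1$. Apply (T1) conditionally on $b$, and choose $y=\varepsilon\xi/\|\xi\|$ on its right side. The failure probability is then at most

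$$2\Pr\big[\,\varepsilon\|\xi\|\le\|(b+\varepsilon\eta)_-\|\,\big],$$

where $(\cdot)_-$ is the negative part. Each entry of $b+\varepsilon\eta$ has the law of $\sqrt{1+\varepsilon^2}\,(r_d+Z)$ with $Z\sim\mathcal N(0,1)$, and

$$\mathbb E(r+Z)_-^2\le\frac{e^{-r^2/2}}{\sqrt{2\pi}}\int_0^\infty x^2e^{-rx}\,dx\le \frac{e^{-r^2/2}}{r^3}.$$

Hence $\mathbb E\|(b+\varepsilon\eta)_-\|^2\le2d/r_d^3=o(d)$, while $\|\xi\|\ge\sqrt d/2$ w.h.p. This proves (3), simultaneously for the boundedly many $w\in\mathcal W$.

*Step 4: proof of (b).* Let $\tilde w$ be the direction of $\Sigma^{-1/2}(a+y)$. Then $\tilde w\perp\mathcal T$ and $\|\tilde w-w\|\le C\varepsilon$. Also $\|a+y\|\ge1$. In (1), use (3) for $k<d$ and (2) for $k\ge d$. This gives, for all $s$ and $k$,

$$M_k(\tilde w)\ge\tilde w^\top v-(1-s)\big((1+\varepsilon)r_k+3\big)\|\tilde w\|_\Sigma .$$

Given $w_t$, take for $\tilde w_t$ the vector built from the nearest $w\in\mathcal W$. The Lipschitz bound on $F$ and $1-s=o(V)$ finish the proof. ∎

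The last lemma is deterministic. Put $\omega(w)=w^\top v+V\|w\|_\Sigma$, which is nonnegative by Cauchy–Schwarz. Then

$$F_w(\rho)=\frac{\omega(w)}{V+\rho}-\|w\|_\Sigma,\qquad F_{w_1}(\rho)=\|w_1\|_\Sigma\,\frac{V-\rho}{V+\rho}. \tag{4}$$

**Lemma A.3.** *There is $c_0=c_0(\kappa)>0$ such that, for every unit $w$:*

- *(a) $F_{w_t}(\rho(t))-F_w(\rho(t))\ge c_0\|w-w_t\|^2$ for all $t\in[0,1]$.*
- *(b) If $\|w-w_t\|\ge\delta$ for all $t\le t^*$, then there are $t\le t^*$ and $\tau\in[0,1]$ such that $\tau F_{w_t}(\rho)\ge F_w(\rho)+c_0\delta^2$ for all $\rho\in[0,R]$.*

*Proof.* (a) Let $p=A_t^{-1}v$, so that $v=(1-t)p+t\Sigma p$. Substitution gives

$$f_{w_t}(\rho(t))-f_w(\rho(t))=(1-t)\big(\|p\|-w^\top p\big)+t\big(\|w\|_\Sigma\|p\|_\Sigma-w^\top\Sigma p\big).$$

The first bracket equals $\frac12\|p\|\|w-w_t\|^2$. The second equals

$$\tfrac12\|w\|_\Sigma\|p\|_\Sigma\,\Big\|\frac{w}{\|w\|_\Sigma}-\frac{p}{\|p\|_\Sigma}\Big\|_\Sigma^2\ \ge\ c\,\|p\|\,\|w-w_t\|^2,$$

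because radial projection from the $\Sigma$-unit sphere to the unit sphere is $C$-Lipschitz. Finally, $\|p\|\ge cV$ and $V+\rho(t)\le2V$.

(b) Move a point $w'$ along $w_t$ from $t=0$ to $t^*$, and attach to it the radius $\rho'=\rho(t)$. If $R>V$, continue along $\tau w_1$ from $\tau=1$ to $0$, with $\rho'=V$. By (a) and $F_{w_1}(V)=0$, every point of this path satisfies $F_{w'}(\rho')-F_w(\rho')\ge c_0\delta^2$.

By (4), the function $F_{w'}(\rho)-F_w(\rho)$ is a constant plus $(\omega(w')-\omega(w))/(V+\rho)$. There are three cases.

- If $\omega(w_0)\le\omega(w)$, take $w'=w_0$. The function is non-decreasing, and $\rho'=0$.
- If $\omega(w')=\omega(w)$ at some point of the path, take that point. The function is constant.
- Otherwise, by continuity, $\omega(w')>\omega(w)\ge0$ along the whole path. The path then does not end at $0$, so $R\le V$. At its endpoint the function is decreasing, and $\rho'=R$.

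In each case the bound at $\rho'$ extends to $[0,R]$. ∎

### A.2 Proof of Theorem 4.1

Work on the events of Lemmas A.1 and A.2, with $\varepsilon$ sufficiently small in terms of $\delta$.

**Part 1.** Let $S$ be the centered empirical covariance of the $u_i$. By the Sherman–Morrison formula, $\hat w$ is a positive multiple of $\hat p=Q^{-1}\bar u$, where $Q=(S+\lambda I)/((1-s)^2+\lambda)$.

The matrix $S$ dominates the covariance within the groups $\{i:j_i=j\}$. The latter is $(1-s)^2\Sigma^{1/2}W\Sigma^{1/2}/n$, where $W$ is a standard Wishart matrix with between $n-m$ and $n$ degrees of freedom. Since $n/d\to\infty$, both $W/n$ and $\frac1n\sum_i g_ig_i^\top$ are w.h.p. within $\varepsilon$ of $I$ in operator norm. Together with (1), this gives

$$Q\succeq(1-\varepsilon)A_t,\qquad w^\top Qw\le(1+\varepsilon)\,w^\top A_tw\quad\text{for }w\perp\mathcal T .$$

In particular, $Q$ is invertible and $\|\hat p\|\le CV$.

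The vector $\hat p$ maximizes $\Lambda(w)=2w^\top\bar u-w^\top Qw$. The vector $p=A_t^{-1}v$ maximizes $\Lambda_0(w)=2w^\top v-w^\top A_tw$. By Lemma A.1(b) and (c),

$$\Lambda_0(\hat p)+C\varepsilon V^2\ge\Lambda(\hat p)\ge\Lambda((I-P)p)\ge\Lambda_0(p)-C\varepsilon V^2 .$$

Since $\Lambda_0(p)-\Lambda_0(\hat p)=\|\hat p-p\|_{A_t}^2$ and $\|p\|\ge cV$, the two directions differ by at most $C\sqrt\varepsilon$.

**Part 2.** The gradient of the objective at $0$ is $\ell'(0)\bar u\ne0$. So we can write $\hat w=Nw$ with $N>0$ and $\|w\|=1$.

Suppose $\|w-w_t\|\ge\delta$ for all $t\le t^*$. Take $t,\tau$ from Lemma A.3(b). If $2\varepsilon<c_0\delta^2$, Lemma A.2 gives

$$M_k(\tau\tilde w_t)>M_k(w)\quad\text{for all }k.$$

These inequalities are strict, so we may assume $\tau<1$. By (T2), the loss at $\tau N\tilde w_t$ is at most the loss at $\hat w$. Its penalty is strictly smaller, which contradicts the optimality of $\hat w$.

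**Part 3.** The minimizer is continuous in $\lambda$, and its norm $N_\lambda>0$ is non-increasing in $\lambda$. As $\lambda\to\infty$, stationarity gives $2\lambda\hat w\to\bar u/2$. So for large $\lambda$ the direction is within $C\varepsilon$ of $w_0$. We next show that for small $\lambda$ it is within $C\sqrt\varepsilon$ of $w_{t^*}$.

*Strictly separable data.* By (T3), the direction converges to the unit maximizer $w$ of $M_1$, and $M_1(w)>0$. If $R\le V$, then $M_1(w)\ge M_1(\tilde w_{t^*})$ and Lemma A.2 give $F_w(R)\ge F_{w_{t^*}}(R)-2\varepsilon$. If $R>V$, then (4) and Lemma A.2(a) give

$$F_w(V)\ge F_w(R)\ge-\varepsilon=F_{w_1}(V)-\varepsilon .$$

In both cases, Lemma A.3(a) yields $c_0\|w-w_{t^*}\|^2\le2\varepsilon$.

*Data not strictly separable.* First, $c_0\|w_1-w_{t^*}\|^2\le\varepsilon$. This is trivial if $R\ge V$. If $R<V$, then $M_1(\tilde w_{t^*})\le0$ gives $F_{w_{t^*}}(R)\le\varepsilon$, while $F_{w_1}(R)\ge0$, and Lemma A.3(a) applies.

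Now suppose that the direction $w$ of $\hat w$ satisfies $c_0\|w-w_1\|^2\ge(\kappa+2)\varepsilon$. Put $\tau=\omega(w)/\omega(w_1)\in[0,\kappa]$. By (4), $\tau F_{w_1}-F_w$ is constant in $\rho$. By Lemma A.3(a) at $t=1$, this constant is at least $(\kappa+2)\varepsilon$. Lemma A.2 then gives $M_k(\tau\tilde w_1)\ge M_k(w)+\varepsilon V$ for all $k$.

By (T2), the loss at $\tau N_\lambda\tilde w_1$ is at most the loss obtained by adding $\varepsilon VN_\lambda$ to every margin of $\hat w$. Some margin of $\hat w$ is nonpositive. By convexity, the addition therefore lowers the average loss by at least $(\ell(0)-\ell(\varepsilon VN_\lambda))/n$. Optimality of $\hat w$ forces

$$\ell(0)-\ell(\varepsilon VN_\lambda)\le n\kappa^2\lambda N_\lambda^2 .$$

As $\lambda\downarrow0$ with the data fixed, the left side is positive and non-decreasing. The right side tends to $0$, because $\lambda N_\lambda^2\le\mathcal L(w')-\inf\mathcal L+\lambda\|w'\|^2$ for every $w'$, where $\mathcal L$ is the average loss. The supposition thus fails for all small $\lambda$, and $w$ is within $C\sqrt\varepsilon$ of $w_{t^*}$.

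*Intermediate points.* Fix $t\le t^*$, and apply what we have proved with a smaller tolerance $\delta'$. Consider the set of $\lambda$ whose direction is within $\delta'$ of the arc $\{w_{t'}:t'\in[0,t]\}$, and the corresponding set for $[t,t^*]$. These sets are closed in $(0,\infty)$ and nonempty, and by Part 2 they cover it. So they intersect.

Hence some learned direction is within $\delta'$ of both $w_{t'}$ and $w_{t''}$, with $t'\le t\le t''$. The function $f_{w_t}-f_{w_{t'}}$ is affine in $\rho$. By Lemma A.3(a), it is nonpositive at $\rho(t')$, and at $\rho(t'')$ it is at most $f_{w_{t''}}-f_{w_{t'}}\le CV\delta'$. It is therefore at most $CV\delta'$ at $\rho(t)$. Lemma A.3(a) now gives $\|w_t-w_{t'}\|^2\le C\delta'$. Choose $\delta'$ with $\delta'+\sqrt{C\delta'}\le\delta$.

**Part 4.** Both signed source class means are $\mu+o_P(1)$. On the $m$ points of MixPro-CM, every unit $w$ therefore has $M_k(w)\le M_m(w)\le w^\top v+\varepsilon V$. The vector $(I-P)w_0$ has norm at most one, and all its margins are at least $\|v\|-C\varepsilon V$. If $\|w-w_0\|\ge\delta$, then $w^\top v\le(1-\delta^2/2)\|v\|$. So $(I-P)w_0$ strictly improves every $M_k$, and the argument of Part 2 applies. ∎

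**The claim for $s=0$.** If $R\ge V$, then $t^*=1$ and Part 3 applies. If $R^2\le(1-c)V^2$, then $1-t^*$ is bounded below, since $\rho(t)/V$ is $C$-Lipschitz in $t$. The vector $A_tw_t$ is parallel to $v$, while $A_tw_1$ has a component of length $(1-t)\sin\angle(w_1,v)$ orthogonal to $v$. Thus $\kappa\|w_t-w_1\|\ge(1-t^*)\sin\angle(w_1,v)$ for all $t\le t^*$, and Part 2 applies.

### A.3 Proof of Theorem 5.2

**Monotonicity of the efficiency.** For $t<1$ we have $(1-t)\,\partial_tb_t=b_t-b_t^2$. Therefore

$$(1-t)\,\partial_t\log\frac{\mathbb Eb_t}{\sqrt{\mathbb Eb_t^2}}=\frac{\mathbb Eb_t^3}{\mathbb Eb_t^2}-\frac{\mathbb Eb_t^2}{\mathbb Eb_t}>0$$

by Cauchy–Schwarz, since $b_t$ is not constant.

**The curve.** W.h.p. $\|\mu\|^2\ge a_S/(2\kappa)$ and $\|\theta\|\le D$, so Theorem 4.1 applies conditionally on $(\mu,\theta)$.

For fixed $s$, we have $v\sim\mathcal N(0,\bar V_s^2\Sigma/d)$. Concentration of Gaussian quadratic forms gives

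$$v^\top A_t^{-1}v=\bar V_s^2\,(\mathbb Eb_t+o_P(1)),\qquad \|A_t^{-1}v\|_\Sigma^2=\bar V_s^2\,(\mathbb Eb_t^2+o_P(1)).$$

A deviation of fixed size has probability $e^{-\Omega(d)}$, the grid has size $e^{o(d)}$, and both forms are $CV^2$-Lipschitz in $t$. So the estimates are uniform over the grid and over $t\in[0,1]$. Consequently,

$$\frac{w_t^\top v}{\|w_t\|_\Sigma}=\bar V_s\big(\mathrm{eff}(\chi(t))+o_P(1)\big),\qquad \chi(t^*)=\min\{\chi_s,1\}+o_P(1). \tag{5}$$

Replacing $w_t$ by a unit vector at distance $o_P(1)$ preserves the first estimate.

**The target mean.** Gaussian regression gives $\theta=(\gamma_s/\bar V_s)\,v+\theta^\perp$, where $\mathrm{Cov}(\theta^\perp)\preceq a_T\Sigma/d$. The vector $\theta^\perp$ is jointly independent of $v$, the differences $z_j-\bar z$, the $g_i$, the labels and the matching. These determine the mixed data, because

$$u_i=v+s(z_{j_i}-\bar z)+(1-s)\Sigma^{1/2}g_i,$$

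and similarly for MixPro-CM.

For each configuration, $\hat w^\top\theta^\perp/\|\hat w\|_\Sigma$ is thus conditionally a centered Gaussian with variance at most $a_T/d=O(1/\sqrt{dm})$. Its largest absolute value over the grid is $o_P(1)$. By Theorem 4.1 and (5),

$$\frac{\hat w^\top\theta}{\|\hat w\|_\Sigma}=\gamma_s\,\mathrm{eff}(\chi)\,(1+o_P(1))+o_P(1),$$

with $\chi$ as stated. Since $\sup_a|\Phi(a(1+\epsilon)+\epsilon')-\Phi(a)|\to0$ as $\epsilon,\epsilon'\to0$, the error formula follows.

For a deterministic sequence $s$, Theorem 4.1(3) holds for all $\lambda$ below some positive random threshold, with a tolerance that we may let tend to zero slowly. A deterministic sequence $\lambda$ that decreases fast enough is below this threshold w.h.p. It attains $\chi=\chi_s$. ∎

### A.4 Proof of Theorem 5.3

Given $\mu$, the source data carry no information about $\theta$. Put $a'=\beta D-\zeta^2$. Given $\mu$ and the target data, $\theta$ is Gaussian with covariance $\epsilon\Sigma$, where $\epsilon\le\beta D/d\to0$, and with mean

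$$\hat\theta=\frac\zeta\Delta\mu+\frac{a'}{a'+D^2}\Big(\bar z-\frac\zeta\Delta\mu\Big).$$

A test embedding with label $y$ then has conditional law $\mathcal N(y\hat\theta,(1+\epsilon)\Sigma)$. Hence no classifier has conditional error below $\Phi(-\|\Sigma^{-1/2}\hat\theta\|/\sqrt{1+\epsilon})$. The vector $\hat\theta$ is centered Gaussian with covariance $\big(\zeta^2+a'^2/(a'+D^2)\big)\Sigma/d$. So $\|\Sigma^{-1/2}\hat\theta\|^2\to\zeta^2+\beta^2$ in probability, which proves the lower bound.

Uniformly in $s$, we have $\bar V_s^2=(1+o(1))\big((1-s)^2\Delta^2+s^2D^2\big)$. Parametrize $s\in[0,1]$ by $\tan\varphi=(1-s)\Delta/(sD)$. Then $\gamma_s=\beta\cos\varphi+\zeta\sin\varphi+o(1)$. The limit has the unique maximum $\sqrt{\beta^2+\zeta^2}$, at $\sin^2\varphi=\zeta^2/(\beta^2+\zeta^2)$. By Theorem 5.2, MSE attains this value with $\lambda=0$ and cannot exceed it on a grid. This proves Part 1.

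In Part 2, $\chi_s=\nu\sin^2\varphi+o(1)$ uniformly, so Theorem 5.2 gives the formula. The maximum equals $\sqrt{\beta^2+\zeta^2}$ exactly when the efficiency is $1$ at the optimal angle, that is, when $\nu\zeta^2/(\beta^2+\zeta^2)\ge1$. ∎

### A.5 Proof of Theorem 5.4

Here $a_S=a_T=(\alpha+\beta)D$ and $a_{ST}=(\alpha-\beta)D$. Put $q=(1-s)/s\in[0,\infty]$. If $q\ge q_0$, then $\gamma_s\le0$, and the error is at least $1/2-o_P(1)$. Uniformly over $q\le q_0$, we have $\bar V_s=(1+o(1))sD$, so

$$\gamma_s=(\alpha+\beta)(1-q/q_0)+o(1),\qquad \chi_s=(1+o(1))\,q^2\,\frac{2m\log(n/d)}{d}.$$

Theorem 5.2 now gives the three tuned errors. DFR has $q=0$ and $\chi=0$. MSE attains its value with $s=1-1/d$ and $\lambda=0$.

The continuous function $(1-q/q_0)\,\mathrm{eff}(\nu q^2)$ is less than $1$ at every $q\in[0,q_0]$. Hence monotone losses are strictly worse than MSE.

They beat DFR exactly when this function exceeds $\mathrm{eff}(0)$ somewhere, which is impossible for $\nu=0$. For $\nu>0$, substitute $\chi=\nu q^2$. The condition becomes

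$$\frac{\sqrt\chi}{q_0\sqrt\nu}<1-\frac{\mathrm{eff}(0)}{\mathrm{eff}(\chi)}\quad\text{for some }\chi>0 .$$

The right side is constant for $\chi\ge1$, so this is equivalent to $\nu>\nu_0$.

Taking $\chi=1$ shows that $\nu_0<\infty$. Finally, $\mathrm{eff}(\chi(t))$ is Lipschitz in $t$ and $\chi(t)\ge ct^2$. Thus $1-\mathrm{eff}(0)/\mathrm{eff}(\chi)\le C\sqrt\chi$, and $\nu_0>0$. ∎
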